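# HOW MUCH CALIBRATION DOES SHAPE NEED? SHARP LIMITS FOR SCORE CONSENSUS WITH MULTIMODAL SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TransDiff recovers an image-quality score from $m$ transformed views, using score-shift distributions calibrated on $n$ clean images. It keeps the full, possibly multimodal, shape of these distributions. We ask how large $n$ must be before the calibrated shape is as useful as the true one, and answer up to logarithmic factors for views with independent shifts. If each distribution has at most $M$ modes and a dynamic range of $R$ bits, then about

$$Mm^{3/2}+RMm\min\{M,\sqrt m\}$$

images suffice. The first term is always necessary, and so is the second once $M$ is more than polylogarithmic. With no limit on dynamic range, we determine the minimax recovery rate, and it is discontinuous at $n=\infty$: every finite calibration set requires, in the worst case, about $M^2$ times as many views as exact knowledge does. One bandwidth-free consensus rule attains the upper bounds without knowing $M$ or $R$.

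## 1 INTRODUCTION

A transformed image gives a noisy reading of the original image's quality score. TransDiff (Anonymous, 2027) measures this noise on clean images and returns the score most compatible with the readings. Its experiments suggest that details such as asymmetry, modes and gaps carry information that a mean and a variance miss.

Those details have to be learned. The TransDiff guarantee charges roughly $n^{-1/2}$ for calibration and $m^{-1/2}$ for sampling views, which suggests that calibration stops mattering near $n=m$. However, it measures success at a fixed kernel bandwidth. It does not compare the result with what the true shapes would allow.

We make that comparison and find two obstacles. Small steps on the side of a mode locate the score precisely, but calibration must first find them. Small differences between modes reveal which mode produced a reading, and a rule that misses them can be wrong by a whole mode spacing. Only the second obstacle depends on dynamic range, and we show that it costs at most a factor of about $M^2$.

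The paper has three results:

- We determine how many calibration images are needed to match recovery with known shapes.
- We determine the minimax rate over all $M$-modal shapes, including a loss of order $M^2$ that no finite calibration removes.
- We give one rule that attains both bounds, with a different and possibly discontinuous or unbounded density for each view.

## 2 RELATED WORK

**Location estimation with known shape.** Gupta et al. (2022) give finite-sample bounds through smoothed Fisher information. The closest work is Compton & Valiant (2025). They attain the Hellinger two-point rate, with one logarithm, for a known unimodal density, and suggest an extension to boundedly many modes. Our known-shape benchmark applies the $\rho$-estimator of Baraud et al. (2017) and Baraud & Birgé (2018).

**Adaptation to unknown shape.** For a fixed regular density, adaptation is asymptotically free (Beran, 1974; Stone, 1975). Saha et al. (2023) treat two log-concave samples. Compton & Valiant (2025) give finite-sample adaptation for symmetric log-concave mixtures with a common center, and prove a polynomial loss for symmetric unimodal densities. Wang & Gao (2026) obtain instance-optimal adaptation from multiscale quantile summaries. We take two ideas from Compton and Valiant: witnessing Hellinger distance on intervals, and hiding information in random staircases. Our problem adds separated modes and a separate calibration budget.

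**Learning and testing from reference samples.** Learning an $M$-modal law on $2^R$ points to total variation $\varepsilon$ takes about $MR/\varepsilon^3$ samples when $2^R\gg M$ (Birgé, 1987; Daskalakis et al., 2014). We use Birgé's idea of geometric discretization. Gerber & Polyanskiy (2022) show, for several classes, that testing with the fewest possible observations requires enough reference samples to learn the hypotheses. Score recovery turns out to be cheaper than learning when $M\ll\sqrt m$ and $R$ is large.

## 3 METHOD

### 3.1 TARGET AND CALIBRATION

The target is $y^*\in\mathbb R$. We observe $m\ge2$ views

$$a_i=y^*+\Delta_i,\qquad \Delta_i\sim P_i\ \text{ independently}.$$

Independence excludes effects shared across views, which isolates the cost of calibration. Calibration supplies $n$ iid rows $(\Delta_{1,l},\dots,\Delta_{m,l})$ with the same marginals, independently of the views. Entries within a row may be dependent.

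A density is *$M$-modal* if it is monotone on each interval left after deleting at most $2M-1$ *turning points*. It has *$R$ bits*, where $R\ge1$, if it is supported in an interval of some length $L$ and bounded by $2^R/L$. Every histogram with $2^R$ equal bins qualifies, and $R=\infty$ means no restriction. An *$(M,R)$-bank* is a list $P_1,\dots,P_m$ with such densities.

Write $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and let $T_d$ be translation by $d$. We measure a score error $d$ by the margin

$$\mathcal H(d)=\sum_{i=1}^m\mathsf h^2(P_i,T_dP_i).\tag{1}$$

When $\mathcal H(d)$ is small, even the true shapes cannot distinguish $y^*$ from $y^*+d$. When it is large, they can. Moreover, $\mathrm{MMD}\le2\mathsf h$ for the Gaussian kernel. Hence $2\mathcal H/m$ bounds the TransDiff margin, with uniform weights, at every bandwidth.

Throughout, $n\ge\max\{2m,M\}$, $0<\delta<1/2$ and $\Lambda=\log(n/\delta)$. The letters $c,C$ denote positive universal constants.

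### 3.2 A TEST FOR EACH DISPLACEMENT

Hold out $m$ calibration rows, and let $Z_i$ be entry $i$ of the $i$th held-out row. The variables $Z_i\sim P_i$ are independent. Let $\widehat P_i$ be the empirical law of column $i$ in the remaining rows. Set $\eta=7\sqrt{\Lambda/n}$ and $\lambda_0=64\eta^2$.

For a law $P$ and an interval $J$, define

$$e_t(J)=\Big(\sqrt{P(J-t)}-\sqrt{P(J)}\Big)^2,$$

and write $\widehat e_t$ for its empirical version. For each view $i$ and each $s\in\mathbb R$, compute

$$\gamma_{i,s}=\max_{N,\mathcal J}\ N^{-2}\sum_{J\in\mathcal J}\widehat e_{Ns}(J).\tag{2}$$

The maximum runs over integers $1\le N\le12n$ and possibly empty families of disjoint intervals, each with $\widehat e_{Ns}(J)\ge\lambda_0$. It suffices to use closed intervals with endpoints among the points $\Delta_{i,l}$ and $\Delta_{i,l}+Ns$. Break ties by a fixed order on $N$ and the endpoint labels.

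For the maximizer, put

$$w_J=\frac{\widehat P_i(J-Ns)^{1/2}-\widehat P_i(J)^{1/2}}{\widehat P_i(J-Ns)^{1/2}+\widehat P_i(J)^{1/2}},\qquad
\psi_{i,s}(x)=\frac1{N^2}\sum_{j=0}^{N-1}\sum_{J\in\mathcal J}w_J\mathbf 1_J(x+js).$$

Calibration may resolve the displacement $Ns$ when it cannot resolve $s$. The sum over $j$ telescopes, turning a test for the former into a test for the latter.

### 3.3 CONSENSUS AND RECOVERY

Let $\Gamma_s=\sum_i\gamma_{i,s}$. The rule returns the candidate against which the strongest test is weakest:

$$S_s(v)=\sum_i\big[\psi_{i,s}(a_i-v)-\psi_{i,s}(Z_i)\big]-\frac{\Gamma_s}{4},\qquad
\widehat y\in\arg\min_v\max_sS_s(v).\tag{3}$$

For each $N$, problem (2) is weighted interval scheduling. The function $S_s(v)$ is constant on the faces of an arrangement of polynomially many lines. So the extrema exist and can be found with polynomially many real operations.

## 4 WHEN CALIBRATION IS ENOUGH

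We first establish the known-shape benchmark. We then identify the part of the margin that calibration can see and bound the part that it cannot.

### 4.1 RECOVERY WITH KNOWN SHAPES

**Proposition 1 (Known shapes).** *For every known $(M,\infty)$-bank, some estimator $\widetilde y$ satisfies $\mathcal H(\widetilde y-y^*)\le C\log(mM/\delta)$ with probability at least $1-\delta$.*

Thus modes and dynamic range cost almost nothing when the shapes are known. Appendix A.2 has the proof.

### 4.2 THE VISIBLE MARGIN

Put $\lambda=3\lambda_0$. Say that $P$ has *visible margin at most $V$ at $s$* if

$$\sum_{J\in\mathcal J}e_{js}(J)\le j^2V+\lambda|\mathcal J|\tag{4}$$

for every finite family of disjoint intervals and every integer $1\le j\le12n$. The condition is unchanged when $s$ is replaced by $-s$. The term $\lambda|\mathcal J|$ is the cost of locating the intervals.

**Proposition 2 (Arbitrary shapes).** *For any densities, with probability at least $1-\delta$, each $P_i$ has visible margin at most $V_i$ at $\widehat y-y^*$, for some $V_i\ge0$ with $\sum_iV_i\le C\Lambda$.*

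The main step is a deterministic bound on the full margin in terms of the visible one.

**Proposition 3 (Visible and full margins).** *Let $P$ be $M$-modal with visible margin at most $V\ge0$ at $s$. Put $\kappa=M\lambda$ and $\ell=1+\log_+(1/\lambda)$. For every power of two $1\le N\le6n$,*

$$\mathsf h^2(P,T_sP)\le C\Big[NV+\frac{\kappa^{2/3}}N+\kappa\ell+M^2V\Big].\tag{5}$$

*If $P$ has $R$ bits, then for every integer $k\ge1$ the term $M^2V$ may be replaced by*

$$k(R+\ell)\kappa+k^{-2}\min\{1,M^2V\}.$$

Dynamic range does not appear in (5), although the densities in question cannot be learned uniformly. The reason is that a small visible margin makes the density look periodic with period $s$. Within $O(M)$ periods of any point there is a stretch on which it is monotone, and a monotone periodic function is flat. Carrying this flatness back to the modes costs $M^2$. Appendices A.3 and A.4 prove the two propositions.

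### 4.3 FROM THE VISIBLE MARGIN TO MINIMAX BOUNDS

Define

$$M_0=\min\{M,\sqrt m\},\qquad n_1=Mm^{3/2},\qquad n_2=RMM_0m.$$

**Theorem 1 (Finite calibration).** *For every $(M,R)$-bank, with probability at least $1-\delta$, the output of (3) satisfies*

$$\boxed{\mathcal H(\widehat y-y^*)\le C\Lambda^2\Big[1+\Big(\frac{n_1}n\Big)^{1/3}+\min\Big\{M_0^2,\Big(\frac{n_2}n\Big)^{2/3}\Big\}\Big].}$$

*If an attacker sees all the data and overwrites at most $m_{\rm adv}$ views, the bound holds with $\Lambda^2+m_{\rm adv}$ in place of $\Lambda^2$.*

**Theorem 2 (Lower bound).** *Let $C\log m\le R\le\infty$. For every rule $\widetilde y$, possibly randomized, there are an $(M,R)$-bank and a score $y^*$ such that, with probability at least $1/3$,*

$$\boxed{\mathcal H(\widetilde y-y^*)\ge c\Big[1+\Big(\frac{n_1}n\Big)^{1/3}+\min\Big\{M_0^2,\Big(\frac{n_2}n\Big)^{2/5}\Big\}\Big].}$$

*This holds with no attack and with independent calibration entries.*

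The proofs are in Appendices A.5 and B.

## 5 CONSEQUENCES

### 5.1 HOW MANY IMAGES ARE NEEDED?

Let $C\log m\le R<\infty$. With $n=\lceil2(n_1+n_2)\rceil$, Theorem 1 gives $\mathcal H\le C\log^2(mMR/\delta)$. This is the known-shape rate up to logarithms.

Conversely, suppose a rule guarantees $\mathcal H\le B$ with probability greater than $2/3$ on every $(M,R)$-bank. Theorem 2 gives $n\ge cn_1/B^3$. If $B<cM_0^2$, it also gives

$$n\ge c\,(n_1+n_2)/B^3.$$

Taking $B$ polylogarithmic yields the threshold in the abstract.

Learning each law to total variation $m^{-1/2}$ would take about $RMm^{3/2}$ images. For $M\le\sqrt m$, recovery saves a factor of about $\min\{R,\sqrt m/M\}$. The saving disappears at $M\approx\sqrt m$.

### 5.2 WHAT CAN NO FINITE CALIBRATION ACHIEVE?

For $R=\infty$ the theorems match. Discarding all but $\lceil2n_1\rceil$ images if necessary, the minimax value of $\mathcal H/m$ at constant confidence is

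$$\min\Big\{1,\frac{M^2}m\Big\}+\frac1{\sqrt m}\Big(\frac Mn\Big)^{1/3},\tag{6}$$

up to a factor $C\log^2(mM)$.

With known shapes the value is $1/m$ up to a logarithm. The first term of (6) therefore represents a loss of about $M^2$ in the number of views, and it persists as $n\to\infty$. The hard bank depends on $n$, so this is compatible with classical adaptation to a fixed density. Appendix B.3 shows that the loss also occurs when all views share one law.

## 6 CONCLUSION

Calibrated shape matches true shape at about $Mm^{3/2}+RMm\min\{M,\sqrt m\}$ images. Without a limit on dynamic range, the unavoidable loss from modes is quadratic in their number.

The results have three limits. For finite $R$ and $n<n_2$, the exponents $2/5$ and $2/3$ leave the exact rate below the threshold open. The upper bounds need independent views, so they do not address shared image effects or attacks on every view. Finally, the constants are large, so the bounds describe scaling and give no numerical guarantee at TransDiff's default of four views.

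## REPRODUCIBILITY STATEMENT

No experiments were run. Appendices A and B contain the proofs.

## A PROOFS OF THE UPPER BOUNDS

### A.1 A UNIFORM EXPONENTIAL BOUND

**Lemma 1.** *Let $f_1,\dots,f_m:\mathbb R\to[-1,1]$ be independent random functions, each of total variation at most $K\ge1$. Put $F=\sum_if_i$. With probability at least $1-\delta$, for all $s$,*

$$F(s)\le\log\mathbb Ee^{F(s)}+\log(Cm^2K/\delta).$$

*Proof.* For each integer $|u|\le m$, let $\mathcal S_u=\{s:\lceil\log\mathbb Ee^{F(s)}\rceil=u\}$. Take $s_0<\dots<s_L$ in $\mathcal S_u$. Since $e^x-e^{x'}\le|x-x'|e^x$,

$$\max_le^{F(s_l)}\le e^{F(s_0)}+\sum_i\sum_{l\ge1}|f_i(s_l)-f_i(s_{l-1})|\,e^{F(s_l)}.$$

In term $i$, use $e^F\le e\cdot e^{F-f_i}$, independence, and $\mathbb Ee^{F-f_i}\le e\,\mathbb Ee^F$. The expected maximum is then at most $(1+e^2mK)e^u$. Monotone convergence extends this to countable subsets of $\mathcal S_u$.

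Let $D$ be the set of points at which some $f_i$ is discontinuous with positive probability. It is countable, because the expected variations are finite. By independence, almost surely no point outside $D$ is a discontinuity of two of the $f_i$.

Choose a countable dense subset of $\mathcal S_u$ containing $D\cap\mathcal S_u$. The supremum of $F$ over $\mathcal S_u$ exceeds its supremum over this subset by at most $2$. Markov's inequality and a union bound over $u$ finish the proof. □

We also use $\log\mathbb Ee^X\le\mathbb EX+\mathbb EX^2$ for $|X|\le1$.

### A.2 PROOF OF PROPOSITION 1

Write $g_i=\sqrt{p_i}$ and, with $0/0=0$,

$$U(v,v')=\sum_i\frac{g_i(a_i-v')-g_i(a_i-v)}{g_i(a_i-v')+g_i(a_i-v)}.$$

Let $\widetilde y$ minimize $\sup_{v'}U(v,v')$ to within $1$.

Consider one summand of $U(y^*,y^*+s)$. Put $g=g_i$, $g'=g(\cdot-s)$, $u=(g+g')/2$ and $\rho=(g'-g)/(g'+g)$. Then $g=u(1-\rho)$ and $\int u^2\rho=0$. Also $4\int u^2\rho^2=\mathsf h^2$, where $\mathsf h^2=\mathsf h^2(P_i,T_sP_i)$. Hence

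$$\mathbb E\rho=\int u^2(\rho^3-2\rho^2)\le-\mathsf h^2/4,\qquad \mathbb E\rho^2\le\mathsf h^2,\qquad\log\mathbb Ee^{\rho/8}\le-\mathsf h^2/64.$$

The summand is a bounded monotone function of $g_i(\Delta_i-s)$, so its variation in $s$ is at most $CM$. By Lemma 1, with $B=C\log(mM/\delta)$, we have $U(y^*,y^*+s)\le B-\mathcal H(s)/8$ for all $s$. Antisymmetry of $U$ and the choice of $\widetilde y$ give

$$\mathcal H(\widetilde y-y^*)/8-B\le U(\widetilde y,y^*)\le B+1.\qquad\square$$

### A.3 PROOF OF PROPOSITION 2

**The calibration event.** We use the relative Vapnik–Chervonenkis bounds (Boucheron et al., 2005, Theorem 5.1). For $n'$ samples and a class of sets with growth function $G$, each of

$$\sup_J\frac{P(J)-\widehat P(J)}{\sqrt{P(J)}},\qquad\sup_J\frac{\widehat P(J)-P(J)}{\sqrt{\widehat P(J)}}$$

is at most $2\sqrt{\log(4G(2n')/\delta')/n'}$ with probability at least $1-\delta'$.

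For intervals, $G(2n')\le(2n)^2$. Take $n'=n-m\ge n/2$ and $\delta'=\delta/(4m)$. With probability at least $1-\delta/2$,

$$\Big|\sqrt{\widehat P_i(J)}-\sqrt{P_i(J)}\Big|\le\eta\quad\text{for all }i\text{ and all intervals }J.\tag{7}$$

Condition on these $n'$ rows and assume (7).

**One view.** Fix $i,s$ and drop them from the notation. Splitting any disjoint family $\mathcal J'$ at the threshold $\lambda_0$ and using (2) gives

$$\sum_{J\in\mathcal J'}\widehat e_{js}(J)\le j^2\gamma+\lambda_0|\mathcal J'|\qquad(0\le j\le12n).\tag{8}$$

By (7), $e_t\le2\widehat e_t+8\eta^2$. Therefore $P$ has visible margin at most $2\gamma$ at $s$.

Now let $(N,\mathcal J)$ be the maximizer in (2). For $J\in\mathcal J$, the numerator and denominator of $w_J$ both have magnitude at least $8\eta$. By (7), their population versions have the same signs and at least $3/4$ of these magnitudes. Thus

$$w_J\,[P(J-Ns)-P(J)]\ge\tfrac9{16}\,\widehat e_{Ns}(J).$$

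Telescoping gives

$$\mathbb E[\psi(\Delta+s)-\psi(\Delta)]\ge\gamma/2.\tag{9}$$

For $0\le j\le N$, we have $\sqrt{P(J-js)}\le\widehat P(J)^{1/2}+\widehat e_{js}(J)^{1/2}+\eta$. Also $|w_J|\le1$ and $|w_J|\widehat P(J)^{1/2}\le\widehat e_{Ns}(J)^{1/2}$. Hence

$$w_J^2P(J-js)\le3\widehat e_{Ns}(J)+2\widehat e_{js}(J).$$

By (8) and $\lambda_0|\mathcal J|\le N^2\gamma$, the sum over $J$ is at most $7N^2\gamma$. Cauchy–Schwarz in the sum defining $\psi$ then gives

$$\mathbb E\psi(\Delta)^2\le7\gamma,\qquad\mathbb E\psi(\Delta+s)^2\le7\gamma.\tag{10}$$

We also have $|\psi|\le1$.

**All views.** Define

$$X_i(s)=\psi_{i,s}(\Delta_i)-\psi_{i,s}(Z_i),\qquad Y_i(s)=\psi_{i,s}(\Delta_i+s)-\psi_{i,s}(Z_i).$$

By (10), both have second moment at most $28\gamma_{i,s}$. With $t=1/224$, the identity $\mathbb EX_i=0$ and (9) give

$$\log\mathbb Ee^{tX_i}\le t\gamma_{i,s}/8,\qquad\log\mathbb Ee^{-tY_i}\le-3t\gamma_{i,s}/8.$$

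Both functions are determined by the weak ordering of the numbers $x+js$, where $0\le j\le12n$ and $x$ is $\Delta_i$, $Z_i$ or a calibration entry of column $i$. This ordering changes at no more than $Cn^4$ values of $s$. Two applications of Lemma 1 show that, with probability at least $1-\delta/2$, for all $s$,

$$S_s(y^*)\le C\Lambda,\qquad S_s(y^*-s)\ge\Gamma_s/8-C\Lambda.$$

At $s=y^*-\widehat y$, the definition of $\widehat y$ forces $\Gamma_s\le C\Lambda$. Take $V_i=2\gamma_{i,s}$. □

Overwriting $m_{\rm adv}$ views changes every $S_s(v)$ by at most $2m_{\rm adv}$. On the same event, we then have $\sum_iV_i\le C(\Lambda+m_{\rm adv})$.

### A.4 PROOF OF PROPOSITION 3

We may assume $s>0$. Since $\mathsf h^2\le2$, we may also assume $\kappa\le1$. Write $g=\sqrt p$, and let $\|\cdot\|_J$ be the $L^2(J)$ norm, so that $\|g\|_J=\sqrt{P(J)}$.

Use nested dyadic grids of closed *blocks* of lengths $s,2s,\dots,Ns$. Blocks of length $s$ are *cells*. A block is *regular* if its open concentric triple contains no turning point. Sub-blocks of regular blocks are regular, and at each length at most $6M$ blocks are irregular.

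Let $c_I$ be the oscillation of $g$ on a regular block $I$. For a cell, put $\alpha_I=\sqrt{P(I)/s}$. Define

$$E=s\sum_{\text{regular cells}}c_I^2,\qquad F=\sum_{\text{irregular cells}}\|g-\alpha_I\|_I^2\le4.$$

On a regular cell, $\|g-\alpha_I\|_I^2\le sc_I^2$.

**Step 1: regular cells.** Oscillations add inside a regular block. Hence $E\le s\sum c_I^2$, where the sum runs over maximal regular blocks.

If $I$ is regular of length $b$, then $g\ge\max_Ig$ on one neighbor and $g\le\min_Ig$ on the other. Therefore

$$bc_I^2\le e_{2b}(I+b).\tag{11}$$

At length $b=2^us<Ns$, a maximal regular block has an irregular parent, so there are at most $12M$ such blocks. By (4) and (11), they contribute at most $2^{-u}(4^{u+1}V+12\kappa)$ to $s\sum c_I^2$. The sum over $u$ is at most $4NV+24\kappa$.

Now take $b=Ns$. For the blocks with $bc_I^2\ge2\lambda$, the penalty in (4) is at most half of $\sum bc_I^2$. So this sum is at most $8N^2V$.

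To bound the other blocks, consider one monotone run, of mass $\mu$. Order its regular blocks from the end where $g$ is larger, and put $L=\lceil\kappa^{-1/3}\rceil$. After the first $L$ blocks, $g\le\sqrt{\mu/(Lb)}$, and the remaining oscillations sum to at most this value. The blocks of the run with $bc_I^2<2\lambda$ therefore satisfy

$$\sum bc_I^2\le2\lambda L+\sqrt{2\lambda b}\,\sqrt{\mu/(Lb)}.$$

There are at most $2M$ runs, and their masses sum to one. By Cauchy–Schwarz, the total is at most $10\kappa^{2/3}$. Dividing the contributions at length $Ns$ by $N$, we obtain

$$E\le C\big(NV+\kappa^{2/3}/N+\kappa\big).\tag{12}$$

**Step 2: irregular cells.** For any cell $I$, at least half of the translates $I+js$ with $1\le j\le12M$ are regular. So for some $j$, the irregular cells whose translate $I+js$ is regular account for at least $F/2$.

For each such cell, put $\beta=\alpha_{I+js}$. The reverse triangle inequality gives $\sqrt s\,|\alpha_I-\beta|\le\|g-\beta\|_I$, so $\|g-\alpha_I\|_I\le2\|g-\beta\|_I$.

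Choose an integer $1\le D\le C\ell$ with $4^{-D}\le\lambda$. Split $I$ at its turning points, by the sign of $g-\beta$, and by which of the following ranges contains $|g-\beta|$:

$$(\beta,\infty),\qquad(2^{-u}\beta,\,2^{1-u}\beta]\quad(1\le u\le D),\qquad[0,\,2^{-D}\beta].$$

Over all the chosen cells, this produces at most $CM\ell$ intervals.

Intervals of the last type contribute at most $\lambda\beta^2s=\lambda P(I+js)$ to $\|g-\beta\|_I^2$. On any other interval $J$, either $g>2\beta$, or $g-\beta$ has constant sign and varies by at most a factor of two. In both cases,

$$\tfrac12\|g-\beta\|_J\le\Big|\,\|g\|_J-\beta\sqrt{|J|}\,\Big|\le\sqrt{e_{js}(J+js)}+\|g-\beta\|_{J+js}.$$

Square, sum, and apply (4). The last norms lie in regular cells, and their squares sum to at most $E$. Thus

$$F\le C\big(M^2V+\kappa\ell+E\big).\tag{13}$$

**Step 3: assembling the margin.** We have $\mathsf h^2(P,T_sP)=\sum_I\|g-g(\cdot+s)\|_I^2$, summed over cells. The terms with both $I$ and $I+s$ regular total at most $4E$. At most $12M$ terms remain.

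Let $\widetilde g\ge0$ equal $\alpha_I$ on each regular cell. On the irregular cells, let it be a step function with at most $K$ pieces in all, where $K\ge M$, and with total squared error $F'$.

The cells indexing the remaining terms split into at most $CK$ intervals $J$ on which both $\widetilde g$ and $\widetilde g(\cdot+s)$ are constant. For nonnegative constants, the norm of the difference equals the absolute difference of the norms. Hence

$$\|g-g(\cdot+s)\|_J\le\sqrt{e_s(J+s)}+2\|g-\widetilde g\|_J+2\|g-\widetilde g\|_{J+s}.$$

By (4),

$$\mathsf h^2(P,T_sP)\le C\big(V+K\lambda+F'+E\big).\tag{14}$$

Taking $\widetilde g=\alpha_I$ on every cell gives $K=6M$ and $F'=F$. Then (12)–(14) prove (5).

Suppose now that $P$ has $R$ bits. Rescale so that its support lies in an interval of length one and $g\le2^{R/2}$. If $s\ge1$, apply (4) to that interval and its translate to get $\mathsf h^2=2\le V+2\lambda$.

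If $s<1$, define $\widetilde g$ on the irregular cells by rounding $|g-\alpha_I|$ down to the set

$$\{0\}\cup\{\sqrt\lambda\,(1+1/k)^u:u=0,1,\dots\},$$

keeping the sign of $g-\alpha_I$. Then $K\le CMk(R+\ell)$ and $F'\le2F/k^2+12\kappa$. Substitute into (14), and use (12), (13) and $F\le4$. □

### A.5 PROOF OF THEOREM 1

On the event of Proposition 2, sum Proposition 3 over the views at $s=\widehat y-y^*$. We have $\sum_iV_i\le C\Lambda$, $\kappa\le CM\Lambda/n$ and $\ell\le C\Lambda$.

Let $N\ge1$ be the least power of two that is at least $(n_1/n)^{1/3}$. Since $n\ge M$, we have $N\le2\sqrt m$. The first two terms of (5) sum to at most

$$C\Lambda N+C\Lambda^{2/3}(n_1/n)^{2/3}/N\le C\Lambda\big[1+(n_1/n)^{1/3}\big].$$

The last two sum to at most $C\Lambda^2M^2$. Since also $\mathcal H\le2m$, this proves the bound with $M_0^2$ in the minimum.

It remains to treat $(n_2/n)^{2/3}<M_0^2$. Take $k=\lceil M_0(n/n_2)^{1/3}\rceil$, which is at most $2M_0(n/n_2)^{1/3}$. The replacement terms in Proposition 3, which also dominate $\kappa\ell$, sum to at most

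$$C\Lambda^2\,\frac{k}{M_0}\,\frac{n_2}n+C\Lambda\,\frac{M_0^2}{k^2}\le C\Lambda^2(n_2/n)^{2/3}.$$

Under attack, use $\sum_iV_i\le C(\Lambda+m_{\rm adv})$ in the same calculation. □

## B PROOF OF THE LOWER BOUND

We prove the first two terms of Theorem 2 with one construction and the last term with another. The larger of the two bounds is at least half their sum.

### B.1 RANDOM STAIRCASES

**Reduction to two scores.** Draw $p_1,\dots,p_m$ iid from a prior, and use independent calibration entries. Given the calibration, the shifts are independent with densities $\bar p_i=\mathbb E[p_i\mid\text{column }i]$. Suppose that

$$m\,\mathbb E\,\mathsf h^2(\bar p,T_s\bar p)\le1/100.\tag{15}$$

Squared Hellinger distance is subadditive over products, and $\mathrm{TV}\le\mathsf h$. So the laws of all the data under $y^*=0$ and $y^*=s$ are within $1/10$ in total variation. If $y^*$ is uniform on these two values, every rule has $|\widetilde y-y^*|\ge s/2$ with probability at least $0.45$.

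Suppose also that $\inf_{|d|\ge s/2}\mathcal H(d)\ge B$ with prior probability at least $0.95$. Then some fixed bank and score have $\mathcal H(\widetilde y-y^*)\ge B$ with probability at least $0.4$.

**The prior.** Start with a density $p_0$ and a family of disjoint cells. On a cell $I=[x_I,x_I+w]$, suppose $p_0$ falls linearly from $z(1+\epsilon)$ to $z>0$, where $\epsilon\le1$. Replace it there by

$$z+z\epsilon\,\sigma_\theta\Big(\frac{x-x_I}w\Big),\qquad\sigma_\theta(u)=\tfrac12\mathbf 1\{u<\theta\}+\tfrac12\mathbf 1\{u<1-\theta\}.$$

Each cell has its own independent $\theta$, uniform on $(0,1)$. The replacement preserves monotonicity and the mass of the cell, and its prior mean is $p_0$.

Put $\nu_I=zw\epsilon^2$. We claim that

$$\mathbb E\int_I\frac{(\bar p-p_0)^2}{p_0}\le\nu_I(e^{n\nu_I}-1),\qquad
\mathbb E\int_I\frac{(\bar p')^2}{\bar p}\le\frac{\nu_I}{w^2}\,e^{n\nu_I}.\tag{16}$$

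The likelihood factors over cells. To compute the posterior density $\pi$ of this cell's $\theta$, we may therefore collapse the complement of $I$ to one point. The resulting one-sample laws satisfy $\chi^2(Q_\theta\|Q_{\theta'})\le\nu_I$. Jensen's inequality, applied to the reciprocal of the mixture likelihood, gives

$$\mathbb E\int\pi^2\le\iint\big(1+\chi^2(Q_\theta\|Q_{\theta'})\big)^n\,d\theta\,d\theta'\le e^{n\nu_I}.$$

On $I$, both $p_0$ and $\bar p$ are at least $z$, and

$$|\bar p-p_0|\le z\epsilon\|\pi-1\|_2,\qquad\bar p'(x_I+wu)=-\frac{z\epsilon}{2w}\big(\pi(u)+\pi(1-u)\big).$$

These facts prove (16). They also show that $\bar p$ is absolutely continuous on $I$, where it has the same endpoint values as $p_0$.

**An aperiodic pattern.** For each $M\ge1$ there is a set $A_M$ of integers in $[(M+1)/4,\,3(M+1)/4]$ such that

$$|A_M\setminus(A_M+t)|\ge cM\quad\text{for every integer }t\ne0.\tag{17}$$

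For a uniformly random subset, the left side has mean at least $M/8$. It changes by at most $2$ when one membership changes. McDiarmid's inequality and a union bound over $|t|\le M$ prove (17) for large $M$, since larger shifts give disjoint sets. For bounded $M$, use a singleton.

Both constructions place unimodal *teeth* inside the intervals $[j,j+1/4]$. If $|d|\ge1/2$, let $t$ be a nonzero integer nearest to $d$. After translation by $d$, only tooth $j-t$ can meet the interval of tooth $j$.

### B.2 ERRORS WITHIN A MODE

Fix a unimodal density $\zeta$ supported on $[0,1/4]$, with $\sqrt\zeta$ Lipschitz on $\mathbb R$. Choose it to fall linearly by a factor of two on some interval $I_0$. Set

$$p_0=|A_M|^{-1}\sum_{j\in A_M}\zeta(\cdot-j),\qquad k=\lceil(n/M)^{1/3}\rceil+2.$$

Split each $I_0+j$ into $k$ equal cells and randomize them. Every resulting density is $M$-modal with $O(1)$ bits.

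Here $z\asymp1/M$ and $w\asymp\epsilon\asymp1/k$. Thus $\nu_I\asymp1/(Mk^3)$ and $n\nu_I\le C$. Summing the second bound in (16) shows that $\bar p$ has expected Fisher information at most $C$. Hence $\mathbb E\,\mathsf h^2(\bar p,T_s\bar p)\le Cs^2$, and (15) holds for $s=c/\sqrt m$.

We next bound the margin of each realized density $p$ in three ranges of $d$.

- Let $0<d\le w$. Each cell has a downward jump of size at least $c/(Mk)$, at a point $x_0$. Integrate $(\sqrt{p(x-d)}-\sqrt{p(x)})^2$ over $(x_0,x_0+d)$ for every second interior cell. These intervals are disjoint, so $\mathsf h^2(p,T_dp)\ge cd/k$.
- Let $0<d\le1/2$, and put $G=\bigcup_{j\in A_M}[j,j+\max I_0]$. Then $P(G)-P(G-d)\ge cd$, so $\mathsf h^2(p,T_dp)\ge cd^2$.
- Let $d\ge1/2$. By (17), a constant fraction of the teeth meet no translated tooth, so $\mathsf h^2(p,T_dp)\ge c$.

Since $\mathcal H$ is even and $n\ge M$,

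$$\inf_{|d|\ge s/2}\mathcal H(d)\ge cms\,(s+1/k)\ge c\big[1+(n_1/n)^{1/3}\big].$$

### B.3 ERRORS BETWEEN MODES

We may assume $M\ge2$ and $n\le n_2$, since otherwise Appendix B.2 already gives the last term. We may also assume $R<\infty$. For $R=\infty$, use a finite $R$ large enough that $n_2/n\ge M_0^5$.

**The construction.** Let $r=\lfloor R/2\rfloor$. Let $\zeta_r$ interpolate $4/(3rx)$ linearly between the powers of two in $[2^{-r-2},1/4]$, and vanish elsewhere. It is unimodal and is convex on its support. Each of its $r$ dyadic blocks has mass $1/r$.

For a small constant $c_0$, put

$$\mu=c_0M_0^2/m,\qquad q_j=\frac{2\mu}M\sin^2\frac{\pi j}M\quad(0\le j\le M),\qquad L=(m+M)/c_0.$$

Let $p_0$ consist of the teeth $q_j\zeta_r(\cdot-j)$ for $1\le j<M$, which have total mass $\mu$, together with mass $1-\mu$ spread uniformly on $[M+2,M+2+L]$.

For $j\in A_{M-1}$, split each dyadic block of tooth $j$ into

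$$k=\lceil M_0(n/n_2)^{1/5}\rceil$$

equal cells and randomize them. Leave the other teeth unchanged.

Every resulting density is $M$-modal. Its height times the length of its supporting interval is at most $C2^rm/c_0$, which is at most $2^R$ because $R\ge C\log m$. Each randomized cell has $\nu_I\asymp\mu/(Mrk^3)$.

**Calibration cannot detect a shift by one.** The weights $q_j$ vary slowly, so

$$\mathsf h^2(p_0,T_1p_0)\le\sum_{j=1}^M\big(\sqrt{q_j}-\sqrt{q_{j-1}}\big)^2+\frac2L\le\frac{C\mu}{M^2}+\frac2L\le\frac{Cc_0}m.$$

The choice of $k$ gives $n\nu_I\le Cc_0(n/n_2)(M_0/k)^3\le1$. By (16),

$$m\,\mathbb E\,\mathsf h^2(\bar p,p_0)\le C\,\frac{mn\mu^2}{Mrk^5}\le Cc_0^2\,\frac n{n_2}\Big(\frac{M_0}k\Big)^5\le Cc_0^2.$$

For small $c_0$, the triangle inequality now gives (15) with $s=1$.

**The true shapes have a large margin.** Call a randomized cell *good* if its $\theta$ is at distance at least $\beta$ from $\{0,1/2,1\}$, where $\beta$ is a small constant. By Markov's inequality, with probability at least $0.95$, at most $80\beta\,mMrk$ cells in the whole bank are not good. Assume this event.

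Fix $|d|\ge1/2$. By (17), at least $cM$ randomized teeth of each density $p$ meet no translated randomized tooth. On each of these, $f=T_dp$ is zero, a piece of an unchanged tooth, or a piece of the uniform part. In every case, $f$ is convex on an interval and zero elsewhere on that tooth. For small $\beta$, these teeth contain at least $c\,mMrk$ good cells across the bank.

In a good cell, $p$ drops by $z\epsilon/2$ at a point $x_0$ and is constant for a distance $\beta w$ on each side. For $0<u<\beta w/3$, consider the equally spaced points

$$x_0-3u,\qquad x_0-u,\qquad x_0+u.$$

The second difference of $p$ at these points is $-z\epsilon/2$. Suppose $|f-p|<z\epsilon/8$ at all three. Then $f$ is positive at all three and has a negative second difference, which contradicts convexity. So $(\sqrt f-\sqrt p)^2\ge cz\epsilon^2$ at one of them.

Integrating over $u$ gives $\int_I(\sqrt f-\sqrt p)^2\ge c\nu_I$. Summing over the good cells,

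$$\inf_{|d|\ge1/2}\mathcal H(d)\ge\frac{c\,m\mu}{k^2}\ge c\min\big\{M_0^2,(n_2/n)^{2/5}\big\}.$$

The reduction in Appendix B.1 completes the proof of Theorem 2. □

**A common law.** For $R=\infty$, take $k=1$ and use one random density for all views. As $r\to\infty$, the probability that two of the $m(n+1)$ shifts fall in the same randomized cell tends to zero. Off that event, their mixture density is exactly the product of copies of $p_0$. The data laws for $y^*=0$ and $y^*=1$ are therefore within $\sqrt{Cc_0}+o(1)$ in total variation. The margin argument is unchanged, so the lower bound $cM_0^2$ also holds in the ordinary two-sample shift problem.
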